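# The logarithmic gain from thresholds in approximation by spherical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the thresholds of a spherical neural network contribute to its rate of approximation. With the logistic activation function, $n$ neurons approximate the Sobolev class $W^2_{2r}$ on $\mathbf S^d$, $d\ge2$, with error $O((n\log n/\log\log n)^{-2r/d})$. No zonal function network, whatever its activation function, does better than $n^{-2r/d}$. The logistic bound is sharp up to the iterated logarithm, and for a Gaussian random field of the same smoothness the essential rate is exactly $(n\log n)^{-2r/d}$. If only $m$ pairs of a weight length and a threshold are available, the best rate over all activation functions is $(n\log m)^{-2r/d}+n^{-2r/(d-1)}$.

*Keywords:* Neural networks; Sphere; Thresholds; Logistic function; Essential rate

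## 1. Introduction

For feed-forward networks with one hidden layer, density is well understood (Cybenko, 1989), while the rate of approximation depends on the activation function. Consider the logistic function $\sigma(y)=1/(1+e^{-y})$ and a Sobolev class of smoothness $2r$ on a $d$-dimensional cube or ball. Mhaskar (1996) proved that $n$ neurons give the error $O(n^{-2r/d})$; see Fu and Wang (2026) for a recent version with prescribed inner parameters. Maiorov and Meir (2000) proved a lower bound of order $(n\log n)^{-2r/d}$. The faster rate $n^{-2r/(d-1)}$ is attained by a specially constructed activation function $\phi_*$ (Maiorov, 1999; Maiorov & Pinkus, 1999).

On the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$, the classical tool is the zonal function network (ZFN) $\sum_{i=1}^nc_i\phi(\langle\xi_i,x\rangle)$ with $\xi_i\in\mathbf S^d$. Mhaskar, Narcowich, and Ward (1999) obtained the rate $n^{-2r/d}$ for it. Li, Mao, and Xu (2026) obtained the same rate for the logistic and related functions, under a parity condition on the target. Lin, Cao, and Xu (2011) introduced the class $\Phi_{\phi,n}$ of spherical neural networks (SNNs)

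$$\sum_{i=1}^nc_i\phi(\langle w_i,x\rangle+\theta_i),\qquad w_i\in\mathbf R^{d+1},\quad c_i,\theta_i\in\mathbf R. \tag{1.1}$$

They showed that the essential rate for $\phi=\phi_*$ is $n^{-2r/(d-1)}$, and ascribed the improvement to the thresholds $\theta_i$.

However, $\phi_*$ stores a dense sequence of functions along the real line, and a threshold serves as an address in this store. This suggests two questions. *Do thresholds improve the rate for an ordinary activation function? How does the improvement depend on the number of thresholds available?*

To make them precise, let $\Phi^T_{\phi,n}$ consist of the networks (1.1) with $(|w_i|,\theta_i)\in T$ for all $i$. The directions of the $w_i$ and the coefficients $c_i$ remain unrestricted, so ZFNs correspond to $T=\{(1,0)\}$. With distances in $L^2(\mathbf S^d)$, put

$$\mathcal E_\phi(n,m)=\inf_{|T|\le m}\operatorname{dist}(W^2_{2r},\Phi^T_{\phi,n}),\qquad \mathcal A_\phi(n,m)=\inf_{|T|\le m}\mathbb E\operatorname{dist}(F,\Phi^T_{\phi,n}).$$

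Here $F$ is the isotropic Gaussian field of smoothness $2r$ defined in Section 2, and $m=\infty$ stands for the whole class $\Phi_{\phi,n}$. We prove that

$$c\,(n\log n)^{-2r/d}\le\mathcal E_\sigma(n,\infty)\le C\Big(\frac{n\log n}{\log\log n}\Big)^{-2r/d},\qquad \mathcal A_\sigma(n,\infty)\sim(n\log n)^{-2r/d}, \tag{1.2}$$

whereas $\mathcal E_\phi(n,1)\ge cn^{-2r/d}$ for every continuous $\phi$. More generally, $m$ thresholds multiply the effective number of neurons by at most a constant times $\log m$. The logistic function realizes this gain for $m\le n$, up to $\log\log m$ in the worst case. The function $\phi_*$ realizes it until the rate $n^{-2r/(d-1)}$ is reached.

To our knowledge, no bound $o(n^{-2r/d})$ was known for logistic networks with one hidden layer, on the sphere or on a Euclidean domain. By (1.2), the logarithm in a lower bound of Maiorov–Meir type cannot be removed on the sphere.

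The source of the gain is geometric. The hyperplane sections of a domain in $\mathbf R^d$ depend on $d$ parameters, but those of $\mathbf S^d$ depend on $d+1$. Spherical neurons therefore form a highly redundant system. It is known that redundancy can buy sparsity for random or specially designed dictionaries (Akçakaya & Tarokh, 2007; Mulayoff & Michaeli, 2018). Our dictionary is prescribed and our target is arbitrary, and we handle this by a central limit theorem with fewer summands than dimensions. Its proof combines the one-step comparison of Zhai (2018) with the geometric weights of sparse regression codes (Venkataramanan, Sarkar, & Tatikonda, 2014).

Section 2 contains preliminaries. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them.

Throughout, $d\ge2$ and $r>0$. The positive constants $c,C,C_1,\dots$ depend at most on $d$ and $r$, and $A\sim B$ means $cA\le B\le CA$.

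## 2. Notations and preliminaries

The surface measure is normalized to have mass one, and $\|\cdot\|$ is the norm of $L^2(\mathbf S^d)$. We write $\operatorname{dist}(f,U)=\inf_{g\in U}\|f-g\|$ and $\operatorname{dist}(W,U)=\sup_{f\in W}\operatorname{dist}(f,U)$.

Let $\mathbf H_k$ be the space of real spherical harmonics of degree $k$. It has dimension $d_k\sim(k+1)^{d-1}$ and an orthonormal basis $\{Y_{k,l}\}$. The component of $f$ in $\mathbf H_k$ is $f_k$. Put

$$\Pi_s=\bigoplus_{k\le s}\mathbf H_k,\qquad V_s=\bigoplus_{s<k\le2s}\mathbf H_k.$$

The Sobolev class and the Gaussian field are

$$W^2_{2r}=\Big\{f:\sum_k(k(k+d-1))^{2r}\|f_k\|^2\le1\Big\},\qquad F=\sum_{k\ge1}k^{-2r-d/2}\sum_{l=1}^{d_k}\zeta_{k,l}Y_{k,l},$$

where the $\zeta_{k,l}$ are independent standard normal variables. Both $\operatorname{dist}(W^2_{2r},\Pi_s)$ and $\mathbb E\operatorname{dist}(F,\Pi_s)$ are at most $C(s+1)^{-2r}$.

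A *profile* is a function $g\in C[-1,1]$, and $g^\xi(x)=g(\langle\xi,x\rangle)$. For a set $\mathcal G$ of profiles, $\Sigma_N(\mathcal G)$ denotes the set of linear combinations of at most $N$ functions $g^\xi$ with $g\in\mathcal G$ and $\xi\in\mathbf S^d$.

Let $\varpi$ be the probability density on $[-1,1]$ proportional to $(1-y^2)^{(d-2)/2}$. Let $P_k$ be its orthogonal polynomials with $P_k(1)=1$, and put $Z_k=d_kP_k$. The addition and Funk–Hecke formulas give

$$\langle f,Z_k^\xi\rangle=f_k(\xi),\qquad\|Z_k^\xi\|^2=d_k,\qquad g^\xi=\sum_k\hat g(k)Z_k^\xi,\quad \hat g(k)=\int_{-1}^1gP_k\varpi. \tag{2.1}$$

We use two classical estimates (Szegő, 1975, (7.33.6) and Theorem 8.21.8). For $k\ge1$,

$$|P_k(\cos\vartheta)|\le C(k\sin\vartheta)^{-(d-1)/2}, \tag{2.2}$$

and there are numbers $A_k\sim k^{-(d-1)/2}$ such that

$$|P_k(y)\varpi(y)-A_k\cos(ky-k\pi/2)|\le CA_k(k^{-1}+|y|+k|y|^3),\qquad|y|\le\tfrac12. \tag{2.3}$$

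The latter is Darboux's formula at $\vartheta=\pi/2-\arcsin y$. Moreover, for a fixed smooth function $\Lambda$ supported in $(1,2)$,

$$\Big|\sum_k\Lambda(k/s)Z_k(\cos\vartheta)\Big|\le Cs^d(1+s\vartheta)^{-d-1} \tag{2.4}$$

(Dai & Xu, 2013, Section 2.6).

The function $\phi_*$ of Maiorov and Pinkus (1999) is analytic, strictly increasing and sigmoidal, and every profile is a uniform limit of linear combinations of three translates of $\phi_*$.

Put $q=2d+2$. We call a profile *admissible* for $\phi$ if it is a uniform limit of linear combinations of $q$ functions $\phi(\lambda y+\theta)$ with $\lambda\ge0$. Every profile is admissible for $\phi_*$. By taking finite differences, each $\sigma^{(2d+1)}(\lambda y+\theta)$ is admissible for $\sigma$.

The next lemma handles low frequencies by small weights, as in Mhaskar (1996).

**Lemma 2.1.** *Let $\phi\in\{\sigma,\phi_*\}$, let $\mathcal G$ be a finite set of admissible profiles, and let $U=\Sigma_N(\mathcal G)+\Pi_s$. If $n\ge qN+3\dim\Pi_s+1$ and $m\ge q|\mathcal G|+4$, then*

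$$\mathcal E_\phi(n,m)\le\operatorname{dist}(W^2_{2r},U),\qquad\mathcal A_\phi(n,m)\le\mathbb E\operatorname{dist}(F,U).$$

**Proof.** Let $g(y)=e^{\gamma y}$, with $s$ fixed and $\gamma\downarrow0$. By Taylor's formula, $\hat g(k)/\gamma^k$ has a positive limit for each $k$, and the part of $g^\xi$ of degree greater than $s$ has norm $O(\gamma^{s+1})$.

Choose $\dim\Pi_s$ points $\xi_i$ for which the functions $\sum_{k\le s}Z_k^{\xi_i}$ form a basis of $\Pi_s$. For $f\in\Pi_s$, the coordinates $c_i$ of $\sum_kf_k/\hat g(k)$ in this basis are $O(\gamma^{-s})$. By (2.1), $\sum_ic_ig^{\xi_i}=f+O(\gamma)$.

The profile $g$ can be approximated within $\gamma^{s+1}$ with at most three pairs $(\lambda,\theta)$; for $\sigma$, use $e^{\theta}\sigma(\gamma y-\theta)\to e^{\gamma y}$ as $\theta\to\infty$. Approximate each member of $\mathcal G$ within $\gamma$ with $q$ pairs, and add the pair $(0,0)$. The resulting sets $T_\gamma$ have at most $m$ elements, and

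$$\limsup_{\gamma\to0}\operatorname{dist}(f,\Phi^{T_\gamma}_{\phi,n-1})\le\operatorname{dist}(f,U)\qquad\text{for every }f\in L^2.$$

These distances are 1-Lipschitz in $f$, and the functions of mean zero in $W^2_{2r}$ form a compact set. The remaining neuron supplies the mean, since $\phi(0)\ne0$. This proves the first inequality. The second follows from Fatou's lemma, because the distances are at most $\|f\|$. □

Taking $\mathcal G=\emptyset$, we obtain for both activation functions

$$\mathcal E_\phi(n,m)+\mathcal A_\phi(n,m)\le Cn^{-2r/d},\qquad n,m\ge4. \tag{2.5}$$

**Lemma 2.2.** *Let $\Sigma_N$ be the set of linear combinations of at most $N$ elements of a given subset of a Hilbert space. If $X$ and $X'$ are centered Gaussian vectors with $\operatorname{cov}X\le\operatorname{cov}X'$, then $\mathbb E\operatorname{dist}(X,\Sigma_{2N})\le\mathbb E\operatorname{dist}(X',\Sigma_N)$.*

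**Proof.** Let $Y$ be centered Gaussian, independent of $X$, with covariance $\operatorname{cov}X'-\operatorname{cov}X$. Then $X$ is the average of $X+Y$ and $X-Y$, and each of these has the law of $X'$. □

## 3. Upper bound of approximation

We begin in an abstract setting. Let $V$ be a Euclidean space of dimension $M$, and let $G$ be a standard Gaussian vector in $V$. Let $a$ be a random parameter with an independent copy $a'$, and suppose that vectors $v_a\in V$ satisfy

$$\|v_a\|\le2,\qquad\mathbb E\langle x,v_a\rangle^2=\frac{\|x\|^2}M\quad(x\in V),\qquad\mathbb E|\langle v_a,v_{a'}\rangle|^3\le\frac\kappa M. \tag{3.1}$$

**Lemma 3.1.** *There is an absolute constant $\kappa_0>0$ with the following property. Assume (3.1) with $\kappa\le\kappa_0$, let $\kappa^{1/5}\le\eta\le1/2$, and put $L=\log(1/\kappa)$. Then there are an integer $N\sim M\log(1/\eta)/L$ and positive weights $p_1,\dots,p_N$ with*

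$$\sum_jp_j^2\le M,\qquad p:=\sum_jp_j\sim M/\sqrt L,$$

*for which the following holds. Let $u$ be measurable with $|u|\le1$, and put $z=\mathbb E[u(a)v_a]$. Let $\delta\in\{\pm1\}$ satisfy $\mathbb E[\delta\mid a]=u(a)$, and let $(a_j,\delta_j)$ be independent copies of $(a,\delta)$. Then every 1-Lipschitz function $\Theta$ on $V$ satisfies*

$$\Big|\mathbb E\,\Theta\Big(\sum_{j=1}^Np_j\delta_jv_{a_j}\Big)-\mathbb E\,\Theta(G+pz)\Big|\le\eta\sqrt M. \tag{3.2}$$

**Proof.** By (3.1), $\mathbb E\|v_a\|^2=1$, $\|z\|\le M^{-1/2}$ and $\mathbb E\langle v_a,v_{a'}\rangle^2=1/M$. Hölder's inequality then gives $\kappa\ge M^{-1/2}$.

Put $\alpha=\sqrt{c_0L}$, where $c_0\le1$ is an absolute constant chosen below, and take $\kappa_0$ so small that $\alpha\ge1$. Set

$$\tau=\alpha^2/M\le1,\qquad\beta=\sqrt{1+\tau},\qquad Y=\alpha(\delta v_a-z).$$

Then $\mathbb EY=0$, $\|Y\|\le3\alpha$, $\operatorname{cov}Y\le\tau I$ and $\mathbb E\|Y\|^2\ge\alpha^2(1-1/M)$.

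We first compare $G+Y$ with $\beta G$, where $G$ is independent of $Y$. Let $D$ be the density of the law of $G+Y$ with respect to the law of $\beta G$, and put $\chi^2=\mathbb E(D(\beta G)-1)^2$. Let $Y'$ be an independent copy of $Y$. Completing the square in the Gaussian integral gives $1+\chi^2=\mathbb Ee^{R+\Delta}$, where

$$R=\langle Y,Y'\rangle,\qquad\Delta=\frac M2\log\Big(1+\frac{\tau^2}{1+2\tau}\Big)-\frac{\tau\|Y+Y'\|^2}{2(1+2\tau)}.$$

We have $|R|\le9\alpha^2$, $|\Delta|\le19\alpha^4/M\le19\alpha^2$, and

$$\mathbb ER=0,\qquad\mathbb ER^2\le\frac{\alpha^4}M,\qquad\mathbb E\Delta\le-\frac{\alpha^4}{2M}+\frac{C\alpha^6}{M^2}.$$

Also $|R|\le\alpha^2(|\langle v_a,v_{a'}\rangle|+5M^{-1/2})$, so $\mathbb E|R|^3\le C\alpha^6\kappa/M$.

Apply $e^x\le1+x+x^2/2+|x|^3e^{|x|}$ to $x=R+\Delta$. The terms $\pm\alpha^4/(2M)$ cancel, and what remains is

$$\chi^2\le e^{C\alpha^2}(\kappa/M+M^{-3/2})\le\kappa^{1/2}/M,$$

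provided $c_0$ and $\kappa_0$ are small. The Gaussian Poincaré inequality gives $\operatorname{Var}\Theta(\beta G)\le2$. Hence, by the Cauchy–Schwarz inequality,

$$|\mathbb E\,\Theta(G+Y)-\mathbb E\,\Theta(\beta G)|\le\sqrt2\,\kappa^{1/4}M^{-1/2}. \tag{3.3}$$

Now put $N=\lceil4\tau^{-1}\log(2/\eta)\rceil$ and $p_j=\alpha\beta^{-j}$. Then $\beta^{-N}\le\eta/2$, $\sum p_j^2\le\alpha^2/\tau=M$ and $p\sim\alpha/\tau\sim M/\sqrt L$. With $Y_j=\alpha(\delta_jv_{a_j}-z)$ independent of $G$, define

$$X_j=\beta^{-j}G+\sum_{i\le j}\beta^{-i}Y_i+pz,\qquad0\le j\le N.$$

Thus $X_0=G+pz$ and $X_N=\beta^{-N}G+\sum_jp_j\delta_jv_{a_j}$. Conditioning on $Y_1,\dots,Y_{j-1}$ and rescaling (3.3), we get

$$|\mathbb E\,\Theta(X_j)-\mathbb E\,\Theta(X_{j-1})|\le\beta^{-j}\sqrt2\,\kappa^{1/4}M^{-1/2}.$$

Since $\sum_{j\ge1}\beta^{-j}\le3/\tau\le3M$, these errors add up to at most $5\kappa^{1/4}\sqrt M\le\eta\sqrt M/2$. Removing $\beta^{-N}G$ from $X_N$ costs at most $\eta\sqrt M/2$ more. □

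Lemma 3.1 gives sparse approximations of both $G$ and $G+pz$. Subtracting them removes the Gaussian vector and leaves a prescribed target.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $B$ be a linear map from $V$ into a Hilbert space, and let $h_a=Bv_a+\rho_a$. Suppose that*

$$\|B\|\le K,\qquad\|\rho_a\|\le K\eta,\qquad\mathbb E\langle y,\rho_a\rangle^2\le K^2\eta^2\|y\|^2/M\quad\text{for all }y. \tag{3.4}$$

*Let $\Sigma_N$ be the set of linear combinations of at most $N$ vectors $h_a$. Then*

$$\mathbb E\operatorname{dist}(BG,\Sigma_N)\le CK\eta\sqrt M,\qquad\operatorname{dist}(Bx,\Sigma_{3N})\le CK\sqrt{\eta L}\,\|x\|\quad(x\in V).$$

**Proof.** By duality, (3.4) gives

$$\|\mathbb E[u(a)\rho_a]\|\le K\eta M^{-1/2}(\mathbb Eu^2)^{1/2}. \tag{3.5}$$

The function $\Theta(x)=\operatorname{dist}(Bx,\Sigma_N)$ is $K$-Lipschitz. For $|u|\le1$, separating mean and variance yields

$$\mathbb E\,\Theta\Big(\sum_jp_j\delta_jv_{a_j}\Big)\le\mathbb E\Big\|\sum_jp_j\delta_j\rho_{a_j}\Big\|\le pK\eta M^{-1/2}+K\eta\Big(\sum_jp_j^2\Big)^{1/2}\le CK\eta\sqrt M.$$

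Hence $\mathbb E\,\Theta(G+pz)\le CK\eta\sqrt M$ by (3.2). The case $u=0$ is the first assertion.

Next, $\operatorname{dist}(pBz,\Sigma_{2N})\le\Theta(G+pz)+\Theta(G)$. Taking expectations and rescaling, we find for every bounded $u$ that

$$\operatorname{dist}\big(\sqrt M\,B\,\mathbb E[u(a)v_a],\Sigma_{2N}\big)\le CK\eta\sqrt L\,\sup|u|. \tag{3.6}$$

Let $\|x\|=1$ and $u(a)=\sqrt M\langle x,v_a\rangle$. Then $\mathbb Eu^2=1$ and $x=\sqrt M\,\mathbb E[u(a)v_a]$. Write $u=u_1+u_2$, where $u_1=u\mathbf 1_{\{|u|\le\eta^{-1/2}\}}$. By (3.6), the part coming from $u_1$ is approximated within $CK\sqrt{\eta L}$ by $2N$ terms.

By (3.5), the part coming from $u_2$ is within $K\eta$ of $\sqrt M\,\mathbb E[u_2(a)h_a]$. Here $\mathbb E|u_2|\le\sqrt\eta$ and $\|h_a\|\le3K$. We use Maurey's argument (Pisier, 1981): sample $N$ parameters with density proportional to $|u_2|$ and average. The root mean square error is at most $3K\sqrt{\eta M/N}\le CK\sqrt{\eta L}$. □

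We now show that $m$ equally spaced thresholds produce a system satisfying (3.1) with $\kappa$ a negative power of $m$. Fix a sufficiently large $m_0=m_0(d)\ge\max(24,\kappa_0^{-4})$.

**Lemma 3.3.** *Let $S\ge m\ge m_0$ be integers. Put $\mathcal I=\{k:4S/m<k\le S\}$, $V=\bigoplus_{k\in\mathcal I}\mathbf H_k$ and $M=\dim V\sim S^d$. Let $a=(\xi,t)$ be uniform on $\mathbf S^d\times\{1/S,\dots,m/S\}$, and define*

$$\nu_k=\big(\mathbb E\cos^2(kt-k\pi/2)\big)^{1/2},\qquad e_k(t)=\frac{\cos(kt-k\pi/2)}{\nu_k},\qquad v_a=M^{-1/2}\sum_{k\in\mathcal I}e_k(t)Z_k^\xi.$$

*Then $1/2\le\nu_k\le1$ for $k\in\mathcal I$, and (3.1) holds with $\kappa=m^{-1/4}$.*

**Proof.** Summing a geometric series gives $|\mathbb Ee^{ijt}|\le\pi S/(m|j|)$ for $0<|j|\le2S$. With $j=2k$, this shows that $\nu_k^2\ge1/4$, so $|e_k|\le2$. The first two conditions in (3.1) now follow from (2.1).

With $j=k\pm l$, we obtain $|\mathbb Ee_ke_l|\le C\min\{1,S/(m|k-l|)\}$. Therefore

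$$\sum_{k,l\in\mathcal I}(\mathbb Ee_ke_l)^2\le CS^2/m. \tag{3.7}$$

Let $\vartheta$ be the angle between $\xi$ and $\xi'$. Its density is proportional to $\sin^{d-1}\vartheta$, and

$$\Gamma:=\langle v_a,v_{a'}\rangle=M^{-1}\sum_{k\in\mathcal I}e_k(t)e_k(t')Z_k(\cos\vartheta).$$

By (2.2), $|Z_k(\cos\vartheta)|\le C(S/\sin\vartheta)^{(d-1)/2}$ for $k\in\mathcal I$. Together with (3.7), this gives

$$|\Gamma|\le C(S\sin\vartheta)^{-(d-1)/2},\qquad\mathbb E[\Gamma^2\mid\vartheta]\le\frac{CS}{mM\sin^{d-1}\vartheta}.$$

On the event $S\sin\vartheta>m^{2/3}$, the first bound gives $|\Gamma|\le Cm^{-1/3}$, because $d\ge2$. Since $\mathbb E\Gamma^2=1/M$, this event contributes at most $Cm^{-1/3}/M$ to $\mathbb E|\Gamma|^3$.

The remaining angles form a set of length at most $Cm^{2/3}/S$. By the second bound and $|\Gamma|\le4$, they also contribute at most $Cm^{-1/3}/M$. Finally, $Cm^{-1/3}\le m^{-1/4}$ for $m\ge m_0$. □

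The next lemma realizes this system by logistic neurons.

**Lemma 3.4.** *Let $m\ge m_0$ and $s\ge m^{d+8}$ be integers, and let $m^{-1/320}\le\varepsilon\le1/2$. There are a set $\mathcal G$ of $m$ profiles admissible for $\sigma$ and an integer $N'\le Cs^d\log(1/\varepsilon)/\log m$ such that $U=\Sigma_{N'}(\mathcal G)+\Pi_{\lfloor24s/m\rfloor}$ has the following properties.*

(a) *$\operatorname{dist}(f,U)\le C\varepsilon\sqrt{\log m}\,\|f\|$ for every $f\in V_s$.*

(b) *$\mathbb E\operatorname{dist}(f,U)\le C\varepsilon s^{d/2}$ for every centered Gaussian vector $f$ in $V_s$ with $\operatorname{cov}f\le I$.*

**Proof.** Apply Lemma 3.3 with $S=6s$, so that $V_s\subset V$. Put $\eta=\varepsilon^{16}$ and $\lambda=s/\log(1/\varepsilon)$. Then $\eta\ge\kappa^{1/5}\ge1/m$ and $s/m\le\lambda\le2s$.

The function $\psi=(-1)^d\sigma^{(2d+1)}$ is even, and it and each of its derivatives are $O(e^{-|y|})$. Since $\sigma'$ has Fourier transform $\pi\omega/\sinh\pi\omega$, the transform of $\psi$ is $\Psi(\omega)=\pi\omega^{2d+1}/\sinh\pi\omega$. Let $\mathcal G$ consist of the profiles

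$$g_t(y)=\lambda^{(d+1)/2}\psi(\lambda(y-t)),\qquad t\in\{1/S,\dots,m/S\}.$$

Put $b_k=\lambda^{(d-1)/2}A_k\Psi(k/\lambda)$. Then $b_k\sim\omega^{-(d-1)/2}\Psi(\omega)$ with $\omega=(k/s)\log(1/\varepsilon)$. Since $3<\pi<7/2$,

$$b_k\le C\varepsilon^{3k/s}\quad(k\ge1),\qquad b_k\ge c\varepsilon^7\quad(s<k\le2s). \tag{3.8}$$

Insert (2.3) into the integral defining $\hat g_t(k)$, and extend the integral of the main term to $\mathbf R$. For $0\le j\le3$ we have $\int\lambda|\psi(\lambda(y-t))|\,|y|^j\,dy\le C(m/s)^j$. By (2.2) and the decay of $\psi$, the region $|y|>1/2$ contributes at most $C\lambda^{(d+1)/2}A_ke^{-\lambda/4}$. It follows that

$$|\hat g_t(k)-b_k\cos(kt-k\pi/2)|\le C(s/k)^{(d-1)/2}\,m^3/s,\qquad24s/m<k\le s^2. \tag{3.9}$$

Let $B:V\to L^2(\mathbf S^d)$ multiply $\mathbf H_k$ by $b_k\nu_k$, so that $\|B\|\le C$. Define

$$h_a=M^{-1/2}\sum_{k>24s/m}\hat g_t(k)Z_k^\xi,\qquad\rho_a=h_a-Bv_a=:M^{-1/2}\sum_{k>24s/m}\rho_k(t)Z_k^\xi.$$

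By (2.1), condition (3.4) holds with $K=C$ once we show that, for each $t$,

$$\sup_k|\rho_k(t)|\le C\eta,\qquad\sum_kd_k\rho_k(t)^2\le C\eta^2s^d. \tag{3.10}$$

There are three contributions.

* The errors in (3.9) are at most $Cm^{(d+5)/2}/s\le C/m$. Their weighted sum of squares is at most $Cm^6s^{d-1}\le Cs^d/m^2$.
* For $6s<k\le s^2$, the main term in (3.9) also belongs to $\rho_k(t)$. By (3.8), it is at most $C\varepsilon^{18}8^{-(k-6s)/s}$, which satisfies both bounds in (3.10).
* For $k>s^2$, we have $\rho_k(t)=\hat g_t(k)$. Jackson's theorem for algebraic polynomials gives
$$\Big(\sum_{k>s^2}d_k\hat g_t(k)^2\Big)^{1/2}\le Cs^{-2(d+1)}\max|g_t^{(d+1)}|\le Cs^{-(d+1)/2}\le C/m.$$

Thus Lemma 3.2 applies. Take $N'=3N$. Each $h_a$ differs from a multiple of $g_t^\xi$ by an element of $\Pi_{\lfloor24s/m\rfloor}$, so $\Sigma_{3N}\subset U$.

By (3.8), every $f\in V_s$ equals $Bx$ with $\|x\|\le C\varepsilon^{-7}\|f\|$. Since $\sqrt\eta=\varepsilon^8$, this proves (a). In (b), $\operatorname{cov}f\le C\varepsilon^{-14}\operatorname{cov}(BG)$, so Lemmas 2.2 and 3.2 give the bound $C\varepsilon^{-7}\eta\sqrt M\le C\varepsilon s^{d/2}$. □

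We can now prove the main upper bound.

**Theorem 3.1.** *Let $n\ge16$, $16\le m\le\infty$ and $\mu=\min(m,n)$. Then*

$$\mathcal E_\sigma(n,m)\le C\Big(\frac{n\log\mu}{\log\log\mu}\Big)^{-2r/d},\qquad\mathcal A_\sigma(n,m)\le C(n\log\mu)^{-2r/d}.$$

**Proof.** By (2.5), we may assume that $\mu$ is large. It suffices to use $C_1n$ neurons, since we may afterwards replace $n$ by $\lfloor n/C_1\rfloor$.

For the first bound put $Q=\log\mu/\log\log\mu$ and $\gamma=(\log\mu)^{-1/2}$. For the second put $Q=\log\mu$ and $\gamma=1$. Define

$$s_0=\lceil n^{1/d}\rceil,\qquad s_j=2^js_0,\qquad J=\lceil d^{-1}\log_2Q\rceil, \tag{3.11}$$

so that $nQ\le s_J^d\le CnQ$. Let $m_1=\lfloor\mu^{1/(d(d+8))}\rfloor$ and $\varepsilon_j=\gamma2^{-(2r+1)(J-j)}$. For large $\mu$ and $0\le j<J$,

$$s_j\ge m_1^{d+8},\qquad\tfrac12\ge\varepsilon_j\ge(\log\mu)^{-C}\ge m_1^{-1/320},\qquad24s_j/m_1\le s_0.$$

Apply Lemma 3.4 to $(m_1,s_j,\varepsilon_j)$ for each such $j$, and let $\mathcal G$ be the union of the resulting sets of profiles. Then $q|\mathcal G|+4\le qJm_1+4\le\mu$. The total number of terms is

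$$N\le\frac C{\log\mu}\sum_{j<J}s_j^d\log(1/\varepsilon_j)\le\frac{Cs_J^d(1+\log(1/\gamma))}{\log\mu}\le Cn.$$

Put $U=\Sigma_N(\mathcal G)+\Pi_{s_0}$. The component of $f\in W^2_{2r}$ in $V_{s_j}$ has norm at most $s_j^{-2r}$, and the component of $F$ has covariance at most $s_j^{-4r-d}I$. By (a) and (b) respectively, the distance from $f$ to $U$ in the first case, and the expected distance from $F$ to $U$ in the second, is at most

$$C\sum_{j<J}2^{-(2r+1)(J-j)}s_j^{-2r}+Cs_J^{-2r}\le Cs_J^{-2r}\le C(nQ)^{-2r/d}.$$

Lemma 2.1 completes the proof. □

For $\phi_*$ we may design the profiles, and a greedy argument suffices.

**Theorem 3.2.** *For integers $n,m\ge16$,*

$$\mathcal E_{\phi_*}(n,m)\le C\big((n\log m)^{-2r/d}+n^{-2r/(d-1)}\big).$$

**Proof.** Let $1\le\ell\le s$ be integers. Split $\{s+1,\dots,2s\}$ into $\ell$ nonempty blocks $\mathcal I_i$ with $D_i:=\sum_{k\in\mathcal I_i}d_k\le Cs^d/\ell$, and put $K_i=D_i^{-1/2}\sum_{k\in\mathcal I_i}Z_k$. For each $\xi$, the functions $K_i^\xi$ are orthonormal. For $f\in V_s$, (2.1) gives

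$$\int_{\mathbf S^d}\sum_i\langle f,K_i^\xi\rangle^2\,d\xi\ge c\ell s^{-d}\|f\|^2.$$

Let $\mathcal G$ consist of the profiles $\sum_i\alpha_iK_i$, where $\alpha$ runs over a 1-net of the unit sphere of $\mathbf R^\ell$ with at most $3^\ell$ points. Every unit vector has inner product at least $1/2$ with a point of the net. Hence some unit vector $g^\xi\in V_s$ with $g\in\mathcal G$ satisfies $\langle f,g^\xi\rangle^2\ge c\ell s^{-d}\|f\|^2$. Subtracting the projection onto it and repeating, we obtain

$$\operatorname{dist}(f,\Sigma_N(\mathcal G))\le e^{-cN\ell/s^d}\|f\|. \tag{3.12}$$

Put $Q=\min\{\frac14\log m,\,n^{1/(d-1)}\}$, which we may assume to be large by (2.5), and use (3.11). Since $s_J^d\ge nQ\ge Q^d$, the integers $\ell_j=\lceil2^{j-J}Q\rceil$ satisfy $\ell_j\le s_j$.

By (3.12), relative accuracy $2^{-(2r+1)(J-j)}$ in $V_{s_j}$ needs at most $C(J-j)s_j^d/\ell_j$ terms. As $d\ge2$, the sum of these numbers over $j<J$ is at most $Cs_J^d/Q\le Cn$. We use at most $J3^Q$ profiles, and $qJ3^Q+4\le m$. As in Theorem 3.1, the error is at most $C(nQ)^{-2r/d}$, which is the assertion. □

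## 4. Lower bound of approximation

In this section $G_s$ is a standard Gaussian vector in $V_s$, and $M=\dim V_s\sim s^d$.

**Lemma 4.1.** *For any set $\mathcal G$ of profiles, both $\operatorname{dist}(W^2_{2r},\Sigma_n(\mathcal G))$ and $\mathbb E\operatorname{dist}(F,\Sigma_n(\mathcal G))$ are at least*

$$cs^{-2r-d/2}\,\mathbb E\operatorname{dist}(G_s,\Sigma_{2n}(\mathcal G)).$$

**Proof.** For the first quantity, use $cs^{-2r}G_s/\|G_s\|\in W^2_{2r}$ and $\mathbb E\|G_s\|\le\sqrt M$. For the second, apply Lemma 2.2 to $(2s)^{-2r-d/2}G_s$ and $F$. □

A direct count of sign patterns would lose a factor $\log n$, which is exactly the effect we want to measure. We use high tensor powers instead, following an idea of Barvinok (2002). The logarithm disappears because the order of the neurons does not matter.

**Theorem 4.1.** *For every continuous $\phi$ and all integers $n,m\ge1$,*

$$\min\{\mathcal E_\phi(n,m),\mathcal A_\phi(n,m)\}\ge c(n\log2m)^{-2r/d},$$

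*where $c$ does not depend on $\phi$.*

**Proof.** Let $|\mathcal G|\le m$ and $N=2n$. Take $s=\lceil C_1(n\log2m)^{1/d}\rceil$ with $C_1$ large, and put $K=M/N$. Let $\mathcal C$ be the orthogonal projection of $\Sigma_N(\mathcal G)$ onto $V_s$. We estimate the dimension of

$$\mathcal W=\operatorname{span}\{y^{\otimes M}:y\in\mathcal C\}.$$

By (2.1), the projection $y_{g,\xi}$ of $g^\xi$ onto $V_s$ is a spherical polynomial in $\xi$ of degree at most $2s$. Hence the tensors $y_{g,\xi}^{\otimes j}$, with $g\in\mathcal G$ and $\xi\in\mathbf S^d$, span a space of dimension

$$D_j\le m\dim\Pi_{2sj}\le CmMj^d.$$

Choose a basis of this space for each $j\ge1$, and give its elements weight $j$. By the multinomial theorem, $\mathcal W$ lies in the span of the symmetric products of at most $N$ basis elements with total weight $M$. Counting these multisets by their generating function gives, for $0<\alpha,\beta<1$,

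$$\dim\mathcal W\le\alpha^{-N}\beta^{-M}\prod_{j\ge1}(1-\alpha\beta^j)^{-D_j}.$$

Take $\alpha=1/(mK^{d+2})\le1/2$ and $\beta=e^{-1/K}$. The logarithm of the product is at most $C\alpha mMK^{d+1}=CN$. Therefore

$$\dim\mathcal W\le\exp\big(N(\log m+(d+2)\log K+C)\big)\le e^{M/10}, \tag{4.1}$$

since $K$ exceeds a large multiple of $\log2m$.

Let $Z=G_s+iG_s'$, where $G_s'$ is an independent copy of $G_s$. The vector $\zeta=Z/\|Z\|$ is uniform on the complex unit sphere and independent of $\|Z\|$. Put

$$\Gamma=\sup\{|\langle\zeta,y\rangle|^2:y\in\mathcal C,\ \|y\|\le1\}.$$

Then $\Gamma^M$ is at most the squared norm of the projection of $\zeta^{\otimes M}$ onto the complexification of $\mathcal W$. The unitary group acts irreducibly on the symmetric tensors of order $M$, which form a space of dimension $\binom{2M-1}M\ge4^M/(4\sqrt M)$. Schur's lemma and (4.1) therefore give

$$\mathbb E\Gamma\le(\mathbb E\Gamma^M)^{1/M}\le\tfrac14e^{1/10}(4\sqrt M)^{1/M}\le\tfrac13$$

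for large $M$.

The set $\mathcal C$ is closed under multiplication by scalars, and $|\langle G_s,y\rangle|\le|\langle Z,y\rangle|$ for real $y$. Thus

$$\mathbb E\operatorname{dist}(G_s,\mathcal C)^2\ge M-\mathbb E\|Z\|^2\,\mathbb E\Gamma\ge M/3.$$

By the Poincaré inequality, the variance of this distance is at most one. Hence $\mathbb E\operatorname{dist}(G_s,\Sigma_N(\mathcal G))\ge\sqrt M/2$, and Lemma 4.1 applies. □

For logistic networks with all parameters free, we adapt the method of Maiorov and Meir (2000), which rests on a network being rational in suitable parameters at the points of a lattice. We need many well separated lattice points on the sphere.

**Lemma 4.2.** *For every integer $b\ge1$, there are a positive integer $\nu\le b^4$ and a set $X\subset\mathbf S^d\cap\nu^{-1/2}\mathbf Z^{d+1}$ with $|X|\sim b^d$ whose points have mutual distances at least $1/b$.*

**Proof.** Put $R=b^2$. Form a graph on the nonzero points $z\in\mathbf Z^{d+1}$ with $|z|\le R$ by joining distinct $z,z'$ when $|z|=|z'|$ and $|z-z'|<b$.

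For an edge, $z-z'=jv$ with $v$ primitive and $1\le j\le b/|v|$, and $z+z'\perp v$. The lattice $v^\perp\cap\mathbf Z^{d+1}$ has covolume $|v|$ and contains $d$ independent vectors of length at most $|v|\le R$. It thus has at most $CR^d/|v|$ points of norm at most $2R$. So the number of edges is at most

$$CR^db\sum_{0<|v|\le b}|v|^{-2}\le CR^db^d.$$

By Turán's theorem, there is an independent set of size at least

$$\frac{cR^{2d+2}}{R^{d+1}+R^db^d}\ge cR^2b^d.$$

At least $cb^d$ of its points share a value $\nu=|z|^2\le R^2$. Dividing them by $\sqrt\nu$ gives $X$, with separation at least $b/R=1/b$. The separation implies $|X|\le Cb^d$. □

**Theorem 4.2.** *For $n\ge2$,*

$$\min\{\mathcal E_\sigma(n,\infty),\mathcal A_\sigma(n,\infty)\}\ge c(n\log n)^{-2r/d}.$$

**Proof.** Take $s=\lceil C_2(n\log n)^{1/d}\rceil$, and let $X$ be given by Lemma 4.2 with $b=\lfloor s/C_1\rfloor$. We choose first $C_1$ and then $C_2$ large. Let $\operatorname{dist}_X$ denote distance in $L^2$ of the uniform probability measure on $X$.

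Fix a nonzero $\Lambda$ as in (2.4) with $0\le\Lambda\le1$. Each $Z_k$ is a positive semidefinite kernel, so the covariance matrix of $(G_s(x))_{x\in X}$ dominates the matrix with entries $\sum_k\Lambda(k/s)Z_k(\langle x,x'\rangle)$. The diagonal entries of the latter are at least $cs^d$. By (2.4), its absolute off-diagonal row sums are at most

$$Cs^d\sum_{j\ge1}j^{d-1}(C_1j)^{-d-1}.$$

For large $C_1$, the covariance is therefore at least $cs^dI$. If $\zeta$ is a standard Gaussian vector in $\mathbf R^X$, Lemma 2.2 gives

$$\mathbb E\operatorname{dist}_X(G_s,\Phi_{\sigma,2n})\ge cs^{d/2}\,\mathbb E\operatorname{dist}_X(\zeta,\Phi_{\sigma,4n}). \tag{4.2}$$

At a point $x=z/\sqrt\nu$ of $X$, a neuron equals $(1+y_0\prod_jy_j^{z_j})^{-1}$, where $y_0=e^{-\theta}$ and $y_j=e^{-w_j/\sqrt\nu}$. After positive denominators are cleared, the sign at $x$ of a network in $\Phi_{\sigma,4n}$ is the sign of a polynomial of degree at most $Cns^2$ in $4n(d+3)$ variables.

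By Warren's theorem, $k$ polynomials of degree at most $D$ in $p\le k$ variables have at most $(8eDk/p)^p$ sign patterns, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). So $\Phi_{\sigma,4n}$ has at most $s^{Cn}$ sign patterns on $X$.

Fix a pattern. Call $x$ bad if its sign is positive and $\zeta_x\le-1/2$, or if its sign is nonpositive and $\zeta_x\ge1/2$. These events are independent and have probability greater than $0.3$. By Hoeffding's inequality, fewer than $|X|/10$ points are bad with probability at most $e^{-0.08|X|}$.

For large $C_2$ we have $s^{Cn}e^{-0.08|X|}\le1/2$. Hence $\operatorname{dist}_X(\zeta,\Phi_{\sigma,4n})^2\ge1/40$ with probability at least $1/2$, and the right side of (4.2) is at least $cs^{d/2}$.

Finally, averaging over rotations $O$ with respect to Haar measure gives

$$\operatorname{dist}(G_s,\Phi_{\sigma,2n})\ge\int\operatorname{dist}_{OX}(G_s,\Phi_{\sigma,2n})\,dO.$$

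The law of $G_s$ and the class $\Phi_{\sigma,2n}$ are rotation invariant. Thus $\mathbb E\operatorname{dist}(G_s,\Phi_{\sigma,2n})\ge cs^{d/2}$, and Lemma 4.1 completes the proof. □

## 5. Conclusions and remarks

Theorem 3.1, together with Theorem 4.1 for $m\le n$ and Theorem 4.2 for $m>n$, answers the first question of the introduction.

**Theorem 5.1.** *Let $n\ge16$, $16\le m\le\infty$ and $\mu=\min(m,n)$. Then*

$$c(n\log\mu)^{-2r/d}\le\mathcal E_\sigma(n,m)\le C\Big(\frac{n\log\mu}{\log\log\mu}\Big)^{-2r/d},\qquad\mathcal A_\sigma(n,m)\sim(n\log\mu)^{-2r/d}.$$

By Theorem 4.1 with $m=1$, logistic SNNs are therefore better in order than all ZFNs, even if the activation function of the ZFN is chosen anew for each $n$. The parameters achieving this cannot depend continuously on the target, since continuous selection is limited to the order $n^{-2r/d}$ (DeVore, Howard, & Micchelli, 1989).

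For the second question, recall that $\operatorname{dist}(W^2_{2r},\Phi_{\phi,n})\ge cn^{-2r/(d-1)}$ for every $\phi\in L^2(\mathbf R)$, with $c$ independent of $\phi$ (Lin et al., 2011, Theorem 4.1). A finite set $T$ involves $\phi$ only on a bounded interval, so this bound applies to $\mathcal E_\phi(n,m)$ for every continuous $\phi$. With Theorems 3.2 and 4.1, it gives the following.

**Theorem 5.2.** *For all integers $n,m\ge16$,*

$$\inf_{\phi\in C(\mathbf R)}\mathcal E_\phi(n,m)\sim\mathcal E_{\phi_*}(n,m)\sim(n\log m)^{-2r/d}+n^{-2r/(d-1)}.$$

Thus the rate of Lin et al. requires a supply of at least $\exp(cn^{1/(d-1)})$ pairs $(|w|,\theta)$. When the supply is polynomial in $n$, no activation function improves on the logistic function by more than a factor $C(\log\log n)^{2r/d}$ on the Sobolev class, or by more than a constant factor for the Gaussian field.

We have not closed the gap of $(\log\log n)^{2r/d}$ in the worst-case bound of Theorem 5.1. It comes from the factor $\sqrt L$ in Lemma 3.2, which is absent for Gaussian targets, and we do not know whether it is necessary.
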